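\documentclass[11pt,oneside]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}
\begin{center}
\textbf{\large Misleading evidence in Bayesian variable selection with unknown variance:\\
sharp asymptotic bounds and extremal spherical priors}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent
We bound the probability that a Bayes factor reaches a fixed threshold $c>1$ when the null model is true. The setting is Gaussian linear regression with unknown variance and no optional stopping, with the right Haar prior on the common parameters and an arbitrary proper prior on the standardised coefficients. If the number $\nu\ge2$ of residual degrees of freedom is fixed and the number of predictors grows, the worst case over all priors converges to an explicit lower tail probability of $\chi^2_\nu$, and uniform priors on spheres attain the limit. For priors symmetric about zero in at least two dimensions, the same bound holds in finite samples up to a factor $e^{1/8}$. For averages over $M$ models with at least $\nu$ residual degrees of freedom each, the probability is asymptotically at most $\Phi(-\sqrt{2\log c})$ if $\nu\to\infty$ and $\log M=o(\nu)$. This holds for every design, even with more predictors than observations. Both the value and the range are sharp: for each $R>0$ the bound fails for suitable families of at most $e^{R\nu}$ one-predictor models, and for large $R$ such families come arbitrarily close to Markov's bound $1/c$.
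\end{abstract}

\section{Introduction}

A Bayesian search for relevant predictors compares a base model $\cM_0$ with candidates $\cM_1,\dots,\cM_M$. Given data $y$ and prior weights $w_m$ summing to one, the evidence that any candidate is needed is the Bayes factor
\begin{equation}\label{eq:BF}
B=\frac{\sum_{m=1}^M w_m\,p(y\mid\cM_m)}{p(y\mid\cM_0)}.
\end{equation}
Its value depends strongly on the parameter priors, and many have been proposed, among them those of \citet{ZS}, \citet{Zellner}, \citet{Liang} and \citet{Bayarri}. \citet{DKE} write such priors as mixtures of uniform distributions on spheres, and allow any distribution for the radius. These $r$-priors go beyond mixtures of Gaussians. Their simulations show that the sampling behaviour of the resulting schemes varies considerably, and they leave its explanation open.

This freedom raises two questions. What frequentist guarantee holds for all choices at once, and can anything be worse than a sphere? We consider the probability of misleading evidence, $\PP_0(B\ge c)$, computed under $\cM_0$.

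The general answer so far has been Markov's inequality. With the usual invariant prior on the common parameters, $B$ has null expectation one \citep{Perez}, so that $\PP_0(B\ge c)\le1/c$. \citet{Royall} pointed out that for two simple normal hypotheses with a common known variance the maximum is much smaller, namely
\begin{equation}\label{eq:royall}
\Psi_\infty(c)=\Phi\bigl(-\sqrt{2\log c}\,\bigr),
\end{equation}
where $\Phi$ is the standard normal distribution function. An inequality of \citet{GMRS}, which they attribute also to van Handel, extends (\ref{eq:royall}) to all priors when the variance is known. For unknown variance, \citet{HO16,HO18} calibrate $g$-priors against the $F$-test, continuing the work of \citet{ELS} and \citet{BD}. \citet{BW} improve on $1/c$ by assuming a shape for the null distribution of $B$. These results do not cover a general prior or a model average with unknown variance.

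We show that the answer in that case is governed by the residual degrees of freedom $\nu$ and the number of models $M$. Put $a=\nu/2$, and for $c>1$ define $u_c$ and $\Psi_\nu$ by
\begin{equation}\label{eq:Psi}
(a/u_c)^a\,e^{u_c-a}=c,\quad 0<u_c<a,\qquad\qquad \Psi_\nu(c)=\PP(\chi^2_\nu\le2u_c).
\end{equation}
For fixed $\nu\ge2$ and growing dimension, the worst case over all proper priors on the standardised coefficients tends to $\Psi_\nu(c)$, and a single sphere attains this limit (Theorem~\ref{th:limit}). For symmetric priors a slightly larger bound holds in finite samples (Theorem~\ref{th:finite}).

When the candidate predictors span the whole sample space, no residual is common to all models. Nevertheless, if each model leaves at least $\nu\to\infty$ residual degrees of freedom and $\log M=o(\nu)$, then (\ref{eq:royall}) holds asymptotically for every design and every such prior (Theorem~\ref{th:many}). It can fail at any positive exponential rate of growth of $M$ (Theorem~\ref{th:converse}). There is no such transition when the variance is known.

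Section~\ref{sec:one} treats predictors which leave a common residual, and Section~\ref{sec:many} treats large families of models. In Section~\ref{sec:compare} we compare the bounds with existing calibrations. Section~\ref{sec:disc} discusses their scope.

\section{Unknown dispersion with a common residual}\label{sec:one}

\subsection{Definitions and standard coordinates}

Let the $N$ observations be $\mathbb X_0\beta_0+\mathbb X\beta+\sigma\varepsilon$, with $\varepsilon$ standard normal and fixed design matrices. The null model sets $\beta=0$. All models use the prior $d\beta_0\,d\sigma/\sigma$. Integrating out $\beta_0$ amounts to projecting the data onto the orthogonal complement of the columns of $\mathbb X_0$. We call the projected vector $y\in\R^n$, where $n=N-\operatorname{rank}\mathbb X_0$.

Let the projected predictors span a space of dimension $K\ge1$, and put $\nu=n-K$. In a suitable orthonormal basis,
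\[
y=(x,z),\qquad x\sim N(\sigma\theta,\sigma^2I_K),\qquad z\sim N(0,\sigma^2I_\nu).
\]
A \emph{prior} will mean any probability measure $\pi$ for $\theta\in\R^K$ that does not depend on $(\beta_0,\sigma)$. This is the form required by location--scale invariance \citep[Result~1]{Bayarri}. It may depend on the design and the sample size.

In the notation of \citet{DKE}, $\theta=\sqrt N\,b/\sigma$, and the $r$-priors which scale with $\sigma$ are the rotation-invariant $\pi$. The average (\ref{eq:BF}) corresponds to $\pi=\sum_m w_m\pi_m$, with $\pi_m$ carried by a subspace. An average of $r$-priors is generally not rotation invariant, but it is \emph{symmetric}, meaning invariant under $\theta\mapsto-\theta$.

Write $\rho=|y|$ and $s=x/\rho$. Substituting $\rho/\sigma$ for $\sigma$ in the two evidence integrals gives
\begin{equation}\label{eq:B}
B(s)=\int e^{-|\theta|^2/2}\;\E\,e^{\chi_n\theta\cdot s}\;\pi(d\theta),
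\end{equation}
where the expectation is over a chi variable $\chi_n$ with $n$ degrees of freedom. We may set $\sigma=1$ when computing probabilities. Under the null, $\rho$ is then distributed as $\chi_n$ and is independent of the direction $\omega=y/\rho$. For $\nu\ge1$ the vector $s$ has density proportional to $(1-|s|^2)^{a-1}$ on the unit ball.

Three facts follow from (\ref{eq:B}).
\begin{enumerate}
\item $B$ is the null conditional expectation of $\int e^{\theta\cdot x-|\theta|^2/2}\pi(d\theta)$ given $\omega$. It is therefore the likelihood ratio of $\omega$, and $\E_0B=1$.
\item $\log B$ is convex by H\"older's inequality. It is finite on the open unit ball, because $B(s)\le\E e^{\chi_n^2|s|^2/2}=(1-|s|^2)^{-n/2}$.
\item If $\pi$ is symmetric, $B$ is even and so has its minimum at the origin.
\end{enumerate}

In the rest of this section $\nu\ge2$, so that $a\ge1$. Let $U$ be a gamma variable with density $h(u)=u^{a-1}e^{-u}/\Gamma(a)$, distribution function $H$ and tail $G=1-H$. The inverses of $H$ and $G$ take values in $[0,\infty]$, and convex functions may take the value $+\infty$ unless called finite. Note that $|z|^2/2$ is distributed as $U$ and that $\Psi_\nu(c)=H(u_c)$.

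\subsection{Reduction to one dimension}

We compare $\log B$ with a function of the single variable $U$. The first step is an inequality in the style of \citet{Ehrhard}, with $G$ in place of $\Phi$ and with a quadratic allowance in the convexity assumption. Its proof follows the maximum principle method of \citet{Borell}; see also \citet{vH}. Related inequalities for Student and other radial measures are given by \citet{BMZ}.

\begin{lemma}\label{lem:heat}
Let $w:\R^K\times\R\to[0,\infty]$ be such that $w(x,t)+|x|^2/2$ is jointly convex, and let $X\sim N(0,I_K)$. Then $t\mapsto G^{-1}\bigl(\E\,G(w(X,t))\bigr)$ is convex.
\end{lemma}

\begin{proof}
Fix $t_0,t_1$ and $\lambda_0,\lambda_1>0$ with $\lambda_0+\lambda_1=1$. Put $t_2=\lambda_0t_0+\lambda_1t_1$ and $w_i=w(\cdot,t_i)$. With $x_2=\lambda_0x_0+\lambda_1x_1$ and $d=x_0-x_1$, the assumption gives
\begin{equation}\label{eq:three}
w_2(x_2)\le\lambda_0w_0(x_0)+\lambda_1w_1(x_1)+\tfrac12\lambda_0\lambda_1|d|^2\qquad\text{for all }x_0,x_1.
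\end{equation}
Writing $\cW(v)=G^{-1}(\E\,G(v(X)))$, we show that (\ref{eq:three}) implies $\cW(w_2)\le\lambda_0\cW(w_0)+\lambda_1\cW(w_1)$.

Since all its terms are nonnegative, (\ref{eq:three}) survives truncation of $w_2$ at $L$ and of $w_i$ at $L/\lambda_i$ for $i=0,1$. It also survives convolution of all three functions with a common smooth compactly supported probability kernel, and addition of a common positive constant. These operations can be undone by limits almost everywhere, under which $\cW$ is continuous. We may thus assume that the $w_i$ are smooth, have bounded derivatives of all orders, and take values in a compact subset of $(0,\infty)$.

For $0\le\tau\le1$ let $u_i(x,\tau)=G^{-1}\bigl(\E\,G(w_i(x+\sqrt\tau X))\bigr)$. These functions are smooth, have bounded gradients, and take values in a compact subset of $(0,\infty)$. As $G(u_i)$ solves the heat equation and $G''/G'=(a-1)/u-1$,
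\begin{equation}\label{eq:pde}
2\partial_\tau u_i=\Delta u_i+\Bigl(\frac{a-1}{u_i}-1\Bigr)|\nabla u_i|^2 .
\end{equation}
Fix $\tau_*<1$ and $\eta,\epsilon>0$. Put $k=1/(1-\tau)$ and $\psi(x)=\sqrt{1+|x|^2}$, and consider on $\R^{2K}\times[0,\tau_*]$ the function
\[
D=u_2(x_2,\tau)-\lambda_0u_0(x_0,\tau)-\lambda_1u_1(x_1,\tau)-\tfrac12\lambda_0\lambda_1k|d|^2-\eta\tau-\epsilon\psi(x_2).
\]
It is negative at $\tau=0$ and tends to $-\infty$ as $|(x_0,x_1)|\to\infty$. Suppose that it is positive somewhere. Then it has a positive maximum at a point with $\tau>0$, and $\partial_\tau D\ge0$ there.

At this point put $p=\nabla u_2-\epsilon\nabla\psi$, $p_0=\nabla u_0$ and $p_1=\nabla u_1$. The first order conditions are $p_0=p-\lambda_1kd$ and $p_1=p+\lambda_0kd$. Hence
\[
p=\lambda_0p_0+\lambda_1p_1,\qquad \lambda_0|p_0|^2+\lambda_1|p_1|^2-|p|^2=\lambda_0\lambda_1k^2|d|^2 .
\]
The second order condition for a common translation of $x_0$ and $x_1$ gives
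\[
\Delta u_2-\lambda_0\Delta u_0-\lambda_1\Delta u_1\le\epsilon\Delta\psi\le\epsilon K .
\]
Since $D>0$ we have $u_2>\lambda_0u_0+\lambda_1u_1$, and the joint convexity of $|p|^2/u$ yields
\[
|p|^2/u_2\le\lambda_0|p_0|^2/u_0+\lambda_1|p_1|^2/u_1 .
\]
Replacing $\nabla u_2$ by $p$ in (\ref{eq:pde}) causes an error $O(\epsilon)$, uniformly in the point. Using $a\ge1$ and $dk/d\tau=k^2$, we obtain
\[
0\le2\partial_\tau D\le O(\epsilon)+\lambda_0\lambda_1k^2|d|^2-\lambda_0\lambda_1k^2|d|^2-2\eta .
\]
This is false for small $\epsilon$, so $D\le0$ for such $\epsilon$. Now set $x_0=x_1=0$ and $\tau=\tau_*$, and let $\epsilon\to0$, $\eta\to0$ and $\tau_*\to1$ in turn.
\end{proof}

The function $\log B(x/\rho)$ need not be convex in the Gaussian coordinates. Multiplying it by $\rho$ restores the convexity that we need.

\begin{lemma}\label{lem:persp}
Let $f$ be finite and convex on the open unit ball, with $f(0)\le0$. Then $T\mapsto H^{-1}\bigl(\PP_0(\rho f(s)>T)\bigr)$ is convex on $\R$.
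\end{lemma}

\begin{proof}
The perspective $\rho f(x/\rho)$ is convex on $\{\rho>|x|\}$. It is nonincreasing in $\rho$, because for $\rho'>\rho$
\[
f(x/\rho')\le(\rho/\rho')f(x/\rho)+(1-\rho/\rho')f(0)\le(\rho/\rho')f(x/\rho).
\]
Put $q=\rho^2/2$. As $\rho$ is concave in $q$, the perspective is convex in $(x,q)$ on $\{q>|x|^2/2\}$. Consequently
\[
w(x,T)+|x|^2/2:=\inf\{q>|x|^2/2:\ \rho f(x/\rho)\le T\}
\]
is convex in $(x,T)$, and $w\ge0$. Given $x$, the variable $q-|x|^2/2$ is distributed as $U$. Thus $\PP_0(\rho f(s)\le T)=\E\,G(w(X,T))$, and Lemma~\ref{lem:heat} applies.
\end{proof}

The last step converts convexity into a tail bound. It adapts the supporting line argument of \citet{GMRS}.

\begin{lemma}\label{lem:tangent}
Let $Y$ take values in $[-\infty,\infty)$ and satisfy $\E e^Y\le1/c$, where $c>1$. Put $W(t)=H^{-1}(\PP(Y>t))$. If $W^\gamma$ is convex on $\R$ for some $\gamma\ge1$, then
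\[
W(0)\le u_c\,(\E U^\gamma)^{1/\gamma}/a .
\]
\end{lemma}

\begin{proof}
Suppose not. By Markov's inequality, $W$ is finite near $0$ and tends to $0$ at $+\infty$. So there is a supporting line $W(t)^\gamma\ge W(0)^\gamma-t/g$ with $0<g<\infty$. This says that $Y$ is stochastically at least $g\,(W(0)^\gamma-U^\gamma)$.

Choose $u\in(u_c,a)$ so close to $u_c$ that $\E(uU/a)^\gamma\le W(0)^\gamma$. The relative entropy of the law of $uU/a$ with respect to that of $U$ is $u-a+a\log(a/u)$. By (\ref{eq:Psi}) this is less than $\log c$. Changing measure to the law of $uU/a$ and applying Jensen's inequality gives
\[
\E e^Y\ge\E e^{g(W(0)^\gamma-U^\gamma)}\ge\exp\bigl\{-\bigl(u-a+a\log(a/u)\bigr)\bigr\}>1/c,
\]
a contradiction.
\end{proof}

\subsection{Symmetric priors in finite samples}

It remains to remove the factor $\rho$ from Lemma~\ref{lem:persp}. For symmetric priors this can be done at every level of $B$, at a small explicit cost.

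\begin{theorem}\label{th:finite}
Let $K\ge1$, $\nu\ge2$ and $c>1$. For every symmetric prior,
\begin{equation}\label{eq:finite}
\PP_0(B\ge c)\le\PP\bigl(\chi^2_\nu\le2u_c\,e^{1/(4(n-2))}\bigr).
\end{equation}
If moreover $K\ge2$, then
\begin{equation}\label{eq:simple}
\PP_0(B\ge c)\le e^{1/8}\,\Psi_\nu(c)\le\frac{e^{1/8}}{c}\Bigl(\frac1{\sqrt{\pi\nu}}+\frac1{\sqrt{4\pi\log c}}\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
Let $f=\log B$, $p(t)=\PP_0(f(s)>t)$ and $W=H^{-1}\circ p$. As $n\ge3$, we may define
\[
\delta=1-\frac{(\E\rho^{-1})^2}{\E\rho^{-2}}\ge0,\qquad\gamma=1+\delta(a-1).
\]
We claim that $W^\gamma$ is convex on $\R$.

Since $f$ is continuous and minimal at the origin, $p(t)=1$ for $t<f(0)$ and $p(t)<1$ for $t>f(0)$. The density of $s$ is log-concave, and marginals of log-concave functions are log-concave \citep{Prekopa}. Hence $-\log(1-p)$ is finite and convex on $(f(0),\infty)$.

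On the open interval $J=\{t>f(0):p(t)>0\}$, each of $p$, $W$ and $W^\gamma$ is a smooth increasing function of this convex function. They are therefore locally semiconvex and have second order Taylor expansions at almost every point. Fix such a point $t$ and put
\[
\tilde p(T)=\PP_0\bigl(\rho\,(f(s)-t)>T\bigr)=\E\,p(t+T/\rho).
\]
As $p$ is bounded, there is a $C$ with $|p(t+v)-p(t)-p'(t)v|\le Cv^2$ for all real $v$. Dominated convergence gives
\[
\tilde p(T)=p(t)+p'(t)\,\E\rho^{-1}\,T+\tfrac12p''(t)\,\E\rho^{-2}\,T^2+o(T^2).
\]
By Lemma~\ref{lem:persp} applied to $f-t$, the function $H^{-1}\circ\tilde p$ is convex. Its second order coefficient at $0$ is thus nonnegative, which reads
\[
p''\ge(1-\delta)\,\frac{h'(W)}{h(W)^2}\,p'^2 .
\]
Substituting $p'=h(W)W'$ and $p''=h'(W)W'^2+h(W)W''$, we find
\[
W''\ge-\delta\Bigl(\frac{a-1}{W}-1\Bigr)W'^2\ge-(\gamma-1)\frac{W'^2}{W}.
\]
So $(W^\gamma)''\ge0$ almost everywhere on $J$, and local semiconvexity implies that $W^\gamma$ is convex on $J$. The function $W$ is nonincreasing, continuous on $(f(0),\infty)$ and zero to the right of $J$. It is right continuous at $f(0)$ and infinite to the left of it. The claim follows.

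Apply Lemma~\ref{lem:tangent} to $Y=f(s)-\log c'$ and let $c'\uparrow c$. This gives
\[
\PP_0(B\ge c)\le H\bigl(u_c\,e^{m(\gamma)/\gamma}\bigr),\qquad m(v)=\log\E(U/a)^v .
\]
We have $m(0)=m(1)=0$. If $a=1$ then $\gamma=1$ and $m(\gamma)=0$. If $a>1$ then $m''(v)=\sum_{j\ge0}(a+v+j)^{-2}\le1/(a-1)$ for $v\ge0$, whence
\[
m(\gamma)\le\frac{\gamma(\gamma-1)}{2(a-1)}=\frac{\gamma\delta}{2}.
\]
The inequality $\Gamma(v+1)^2/\Gamma(v+\frac12)^2\ge v+\frac14$ for $v\ge0$ \citep{Watson} gives
\[
1-\delta=\frac2{n-2}\,\frac{\Gamma((n-1)/2)^2}{\Gamma((n-2)/2)^2}\ge1-\frac1{2(n-2)} .
\]
This proves (\ref{eq:finite}).

For $\lambda\ge1$ we have $H(\lambda u)\le\lambda^aH(u)$. If $K\ge2$ then $a\le(n-2)/2$, and the first inequality of (\ref{eq:simple}) follows. For the second, put $v=u_c/a<1$. The series for the incomplete gamma function, Eq.~(\ref{eq:Psi}) and Stirling's bound yield
\[
c\,H(u_c)=\frac{a^ae^{-a}}{\Gamma(a+1)}\sum_{j\ge0}\frac{u_c^{\,j}}{(a+1)\cdots(a+j)}
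\le\frac1{\sqrt{2\pi a}}\,\frac1{1-v}\le\frac1{\sqrt{2\pi a}}\Bigl(1+\frac{\sqrt v}{1-v}\Bigr).
\]
Finally $\log c=a(v-1-\log v)\le a(1-v)^2/(2v)$, so that $\sqrt v/(1-v)\le\sqrt{a/(2\log c)}$.
\end{proof}

\subsection{Asymptotic form: spheres are extremal}

In high dimension $\rho$ concentrates, and neither the symmetry assumption nor the extra factor is needed. We state the upper bound for general convex functions, as Section~\ref{sec:many} requires this.

\begin{theorem}\label{th:limit}
Fix $\nu\ge2$ and $c>1$. For each $K$ let $f_K$ be finite and convex on the open unit ball of $\R^K$, with $\E_0e^{f_K(s)}\le1$. Then
\[
\limsup_{K\to\infty}\PP_0\bigl(f_K(s)\ge\log c\bigr)\le\Psi_\nu(c).
\]
Moreover
\[
\lim_{K\to\infty}\ \sup_\pi\ \PP_0(B\ge c)=\Psi_\nu(c),
\]
and the limit is attained by the uniform priors on the spheres $|\theta|^2=(a/u_c-1)K$.
\end{theorem}

\begin{proof}
Jensen's inequality gives $f_K(0)\le0$. Take $1<c'<c$ and put $Y_K=f_K(s)-\log c'$. Pass to a subsequence which realises the upper limit. By Markov's inequality the $Y_K$ are tight in $[-\infty,\infty)$, so we may assume that they converge in law to some $Y$. Fatou's lemma gives $\E e^Y\le1/c'$.

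Since $\rho/\sqrt n\to1$ in probability, $\rho Y_K/\sqrt n$ also converges in law to $Y$. By Lemma~\ref{lem:persp}, the functions $H^{-1}(\PP_0(\rho Y_K/\sqrt n>t))$ are convex in $t$. Outside a countable set they converge to $W(t)=H^{-1}(\PP(Y>t))$. As $W$ is right continuous, it is convex. Lemma~\ref{lem:tangent} with $\gamma=1$ now gives
\[
\limsup\PP_0\bigl(f_K(s)\ge\log c\bigr)\le\PP\bigl(Y\ge\log(c/c')\bigr)\le\PP(Y>0)\le\Psi_\nu(c').
\]
Letting $c'\uparrow c$ proves the upper bound, which applies to any sequence of priors.

Now put $g=a/u_c-1$ and let $\pi$ be uniform on $|\theta|^2=gK$. Then $B$ is convex and depends only on $|s|$. It is therefore a nonincreasing function $b_K$ of
\[
U_K=\tfrac12K(1-|s|^2)=K|z|^2/(2\rho^2),
\]
and it is the likelihood ratio of this statistic. Under the null $U_K$ converges in law to $U$, and under the alternative to $U/(1+g)$. The likelihood ratio of the two limits is $b(u)=(1+g)^ae^{-gu}$.

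Thus the null average of $b_K$ over any fixed interval converges to that of $b$. By monotonicity, $b_K\to b$ pointwise on $(0,\infty)$. Since $b$ is strictly decreasing and $b(u_c)=c$, we conclude that $\PP_0(B\ge c)\to H(u_c)$.
\end{proof}

\section{More predictors than observations}\label{sec:many}

\subsection{Definitions}

We now allow the candidate predictors to span all of $\R^n$. Model $m$ is a linear subspace $\cV_m\subset\R^n$ of codimension $\nu_m$, and we put $\nu=\min_m\nu_m$. The prior $\pi$ is any probability measure on $\cV_1\cup\dots\cup\cV_M$, so that it includes the model weights. Equation~(\ref{eq:B}) holds with $\theta\in\R^n$ and with $s$ replaced by the direction $\omega$. We consider sequences of such problems, in which $n$, $M$, the subspaces and the prior may all vary.

\subsection{Subexponentially many models}

The idea is to split the prior by radius. Large radii leave an unusually small residual in some model, which is rare under the null. Small radii give a Bayes factor that varies slowly enough for an artificial residual to be added.

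\begin{theorem}\label{th:many}
Fix $c>1$. If $\nu\to\infty$ and $\log M=o(\nu)$, then for all choices of subspaces and priors
\[
\limsup\PP_0(B\ge c)\le\Psi_\infty(c).
\]
The bound is attained in the limit by point priors with $|\theta|^2=2\log c$.
\end{theorem}

\begin{proof}
Fix $0<\epsilon<1$ and $1<c''<c'<c$. Write $B=B_1+B_2$, where $B_1$ is the part of the integral (\ref{eq:B}) over $|\theta|^2\le\epsilon n$.

\emph{Large radii.} Let $Q_m$ be the orthogonal projection onto $\cV_m^\perp$, and put
\[
A=\bigcup_{m=1}^M\Bigl\{|Q_m\omega|^2\le\frac{\nu_m}{n(1+\epsilon/2)}\Bigr\},\qquad v=\frac{1+\epsilon/4}{1+\epsilon/2}<1 .
\]
The Chernoff bound $\PP(\chi^2_k\le vk)\le(ve^{1-v})^{k/2}$ gives
\[
\PP_0(A)\le\PP\bigl(\chi^2_n>(1+\epsilon/4)n\bigr)+M\,(ve^{1-v})^{\nu/2}\longrightarrow0 .
\]
Suppose that $y\sim N(\theta,I_n)$ with $\theta\in\cV_m$ and $|\theta|^2>\epsilon n$. Then $|Q_my|^2$ is a $\chi^2_{\nu_m}$ variable. Also $|y|^2/n$ is stochastically larger than its value for $|\theta|^2=\epsilon n$, which tends to $1+\epsilon$ in probability. Hence $\PP_\theta(A^c)\to0$, uniformly over these $\theta$ and $m$. Since $A$ depends only on $\omega$,
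\[
\E_0[B_2\mathbf 1_{A^c}]=\int_{|\theta|^2>\epsilon n}\PP_\theta(A^c)\,\pi(d\theta)\longrightarrow0 .
\]
It follows that $B_2\to0$ in null probability.

\emph{Small radii.} We may assume that $B_1$ is not identically zero. Then (\ref{eq:B}) defines $f=\log B_1$ as a smooth convex function on the closed unit ball of $\R^n$.

To bound its gradient, let $\xi$ have density proportional to $\xi^{n-1}e^{t\xi-\xi^2/2}$ on $(0,\infty)$. Integration by parts gives $\E\xi^2=n+t\,\E\xi$, so that $\E\xi\le\sqrt n+|t|$. By (\ref{eq:B}), $\nabla f(s)$ is an average of vectors $\theta\,\E\xi$ with $t=\theta\cdot s$ and $|\theta|\le\sqrt{\epsilon n}$. Therefore
\begin{equation}\label{eq:lip}
|\nabla f|\le2\sqrt\epsilon\,n .
\end{equation}

Fix an integer $j\ge2$, take $z'\sim N(0,I_j)$ independent of $y$, and put
\[
s'=\frac{y}{\sqrt{|y|^2+|z'|^2}} .
\]
Under the null, $s'$ has the law of the vector $s$ of Section~\ref{sec:one}, with dimension $n$ and $j$ residual degrees of freedom. We have $s'=|s'|\,\omega$, with $|s'|$ independent of $\omega$. The function $r\mapsto\E_0B_1(r\omega)$ is even and convex, so
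\[
\E_0B_1(s')\le\E_0B_1(\omega)\le1 .
\]
Theorem~\ref{th:limit} thus applies to $f(s')$. Since $1-|s'|\le|z'|^2/(2|y|^2)$, inequality (\ref{eq:lip}) gives
\[
f(\omega)\le f(s')+\sqrt\epsilon\,|z'|^2\,n/|y|^2 .
\]

Combining the two parts,
\[
\limsup\PP_0(B\ge c)\le\limsup\PP_0(B_1\ge c')\le\Psi_j(c'')+\PP\bigl(\sqrt\epsilon\,\chi^2_j\ge\log(c'/c'')\bigr).
\]
Let first $\epsilon\to0$, then $j\to\infty$, and then $c''\uparrow c$. By (\ref{eq:Psi}), $(a-u_c)/\sqrt a\to\sqrt{2\log c}$ as $a\to\infty$. So $\Psi_j\to\Psi_\infty$ by the central limit theorem, and the bound follows.

For a point prior with $|\theta|$ fixed, $\sqrt n\,\theta\cdot\omega$ converges in law to $N(0,|\theta|^2)$. The moment generating function of $\chi_n/\sqrt n$ converges locally uniformly to $e^t$. Hence $\log B$ converges in law to $N(-|\theta|^2/2,|\theta|^2)$. For $|\theta|^2=2\log c$ this gives $\PP_0(B\ge c)\to\Psi_\infty(c)$.
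\end{proof}

\subsection{Exponentially many models}

With exponentially many models, a large radius can be hidden, because the signal can imitate a change in the unknown noise level. We construct such families by random coding, using the soft covering argument of \citet{Wyner} in the truncated form found in \citet{Cuff}. For one predictor, the uniform prior on a sphere puts mass $1/2$ on each of two points $\pm\theta$.

\begin{theorem}\label{th:converse}
Fix $c>1$ and $R>0$. Consider sequences, indexed by $n\to\infty$, of families of at most $e^{R\nu}$ one-predictor models, where $\nu=n-1$. The models have equal weights and each has a uniform prior on a sphere.
\begin{enumerate}
\item[(a)] For every $R>0$ there is such a sequence with $\liminf\PP_0(B\ge c)>\Psi_\infty(c)$.
\item[(b)] For every $\eta>0$ and all sufficiently large $R$, there is such a sequence with $\liminf\PP_0(B\ge c)\ge1/c-\eta$.
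\end{enumerate}
\end{theorem}

\begin{proof}
Choose $g>0$ with $\frac12\log(1+g)<R$, and put $\kappa^2=(1+2g)/(1+g)^2<1$. Let $Z$ be standard normal and $\mu$ an independent bounded random variable. Let $\ell$ be the density of the law of $\mu+\kappa Z$ relative to that of $Z$. Steps 1--3 show that, for any $\eta'>0$, there is a sequence of families with
\begin{equation}\label{eq:target}
\liminf\PP_0(B\ge c)\ge\PP(\ell(Z)>c)-\eta' .
\end{equation}

\emph{Step 1: a spherical prior in fixed dimension.} Let $d$ be large. Given $\mu$, let $\theta'\in\R^d$ be uniform on the sphere
\[
|\theta'|^2=gd+(1+g)\mu\sqrt{2d}.
\]
Put $x=(\theta'+\xi)/\sqrt{1+g}$, with $\xi\sim N(0,I_d)$ independent of $\theta'$. The density $L_d$ of the law of $x$ relative to $N(0,I_d)$ is radial. It is therefore the likelihood ratio of the statistic $(|x|^2-d)/\sqrt{2d}$.

The variable $(1+g)|x|^2$ has the law of the independent sum $(|\theta'|+\xi_1)^2+\chi^2_{d-1}$. After centring and division by $\sqrt{2d}$, the first term converges in law and the second in total variation. Their sum therefore converges in total variation. Given $\mu$, the statistic has mean $\mu$ and variance $(2d+4|\theta'|^2)/(2d(1+g)^2)\to\kappa^2$, and its limit is $\mu+\kappa Z$. Under $N(0,I_d)$ it converges to $Z$ in total variation.

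Thus, for $X\sim N(0,I_d)$, the variable $L_d(X)$ converges in law to $\ell(Z)$. Fix $d$ with
\[
\PP(L_d(X)>c)\ge\PP(\ell(Z)>c)-\eta' .
\]
Since $\theta'$ is bounded and $g>0$, the function $L_d$ is continuous and vanishes at infinity.

\emph{Step 2: imitating the noise.} Let $\bar\pi$ be the law of $\theta=(\theta',\theta'')\in\R^n$, with $\theta''\sim N(0,gI_{n-d})$ independent of $\theta'$. Under this prior, $y/\sqrt{1+g}$ has density $L_d$ of its first $d$ coordinates, relative to $N(0,I_n)$. Rescaling does not change the direction. So the Bayes factor of $\bar\pi$ is
\[
\bar B(\omega)=\E\,L_d\bigl(\chi_n(\omega_1,\dots,\omega_d)\bigr),
\]
with the expectation over $\chi_n$. Under the null it converges in law to $L_d(X)$ as $n\to\infty$.

\emph{Step 3: finitely many predictors.} Let $\phi$ be the standard normal density on $\R^n$, and put $\bar p=\bar\pi*\phi$ and $\iota(\theta,y)=\phi(y-\theta)/\bar p(y)$. Under the joint law of $(\theta,y)$, the law of large numbers for the last $n-d$ coordinates gives $n^{-1}\log\iota\to\frac12\log(1+g)$ in probability.

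Choose $R'$ strictly between this limit and $R$. Draw $\theta_1,\dots,\theta_M$ independently from $\bar\pi$, where $M=\lfloor e^{R\nu}\rfloor$. For each $y$, the variable $\iota(\theta_m,y)$ has mean one, and its part below $e^{R'n}$ has variance at most $e^{R'n}$. Bounding the remaining part by its mean, we get
\[
\E\int\Bigl|\frac1M\sum_{m=1}^M\phi(y-\theta_m)-\bar p(y)\Bigr|\,dy\le\sqrt{e^{R'n}/M}+2\,\PP\bigl(\iota(\theta,y)>e^{R'n}\bigr)\longrightarrow0,
\]
where the last probability refers to the joint law.

Fix nonzero $\theta_1,\dots,\theta_M$ for each $n$ so that the integral tends to zero. As $\bar p$ is even, it still tends to zero when each $\theta_m$ is replaced by the pair $\pm\theta_m$ with equal weights. Let model $m$ have the single predictor $\theta_m$ and the uniform prior on $\pm\theta_m$. Passing from $y$ to $\omega$ cannot increase total variation distance, so $\E_0|B-\bar B|\to0$. This proves (\ref{eq:target}).

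\emph{Step 4: the choice of $\mu$.} For (a), take $g$ small, so that $\kappa$ is close to $1$ and $c\kappa>1$. Let $\mu=\sqrt{2\log(c\kappa)}$ be constant. Then
\[
\log\ell(\mu+t)=\log c+\mu t-\tfrac12(\kappa^{-2}-1)t^2,
\]
and so
\[
\PP(\ell(Z)>c)=\Phi(-\mu)-\Phi\Bigl(-\mu-\frac{2\mu\kappa^2}{1-\kappa^2}\Bigr).
\]
As $\kappa\uparrow1$, the first term exceeds $\Psi_\infty(c)$ by an amount of exact order $1-\kappa$, and the second is $o(1-\kappa)$. Hence $\PP(\ell(Z)>c)>\Psi_\infty(c)$ for all small $g$, and (a) follows from (\ref{eq:target}).

For (b), let $I$ be a bounded interval with $\max(0,1/c-\eta/2)<\PP(Z\in I)<1/c$. Give $\mu$ the law of $Z$ conditioned on $I$. As $g\to\infty$ we have $\kappa\to0$, and $\ell(Z)\to\mathbf 1_I(Z)/\PP(Z\in I)$ in $L^1$. Thus $\PP(\ell(Z)>c)>1/c-\eta/2$ for some $g$. Now apply (\ref{eq:target}) with $\eta'=\eta/2$ and any $R>\frac12\log(1+g)$.
\end{proof}

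\section{Comparing bounds and calibrations}\label{sec:compare}

\paragraph{Known error variance.}
If the error variances are known, the Bayes factor in standard coordinates is $\int e^{\theta\cdot x-|\theta|^2/2}\pi(d\theta)$. Theorem~1.4 of \citet{GMRS} states that a convex $f$ with $\E e^{f(X)}=1$ satisfies $\PP(f(X)\ge t)\le\Phi(-\sqrt{2t})$ for $t\ge0$. So (\ref{eq:royall}) holds for any number of models. Both the larger limit in Theorem~\ref{th:limit} and the failure in Theorem~\ref{th:converse} are caused by the unknown $\sigma$.

\citet{EL} and \citet{Lehec} treat functions whose logarithm is only semiconvex, and the latter obtains the order $1/(c\sqrt{\log c})$. The constant there is not sharp and grows with the semiconvexity parameter, which is not controlled for an arbitrary prior.

\paragraph{Thresholds.}
Table~\ref{tab} gives the solution $c$ of $\Psi_\nu(c)=\alpha$. For finite $\nu$, this is the smallest threshold with asymptotic level $\alpha$ for all priors as $K\to\infty$. The column $\nu=\infty$ has the same meaning under the conditions of Theorem~\ref{th:many}.

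\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|c|c|c|c|}
\hline
Level $\alpha$ & Markov & $\nu=2$ & $\nu=5$ & $\nu=10$ & $\nu=30$ & $\nu=100$ & $\nu=\infty$\\ \hline\hline
0.05 & 20 & 7.55 & 5.79 & 5.09 & 4.50 & 4.19 & 3.87\\
0.005 & 200 & 73.8 & 51.8 & 42.5 & 35.0 & 31.3 & 27.6\\ \hline
\end{tabular}
\caption{Markov's threshold $1/\alpha$ and the sharp asymptotic thresholds.}\label{tab}
\end{table}

For a finite example take $n=100$ and $K=16$, the dimensions of the simulation in \citet{DKE}, with $\sigma$ unknown. At $c=10$ the right side of (\ref{eq:finite}) is about $0.019$, against $0.1$ from Markov's inequality. This covers every average over submodels of hyper-$g$, Zellner--Siow, parabolic or other $r$-priors that scale with $\sigma$.

\paragraph{$P$-values.}
For a rotation-invariant prior, $B$ is a nondecreasing function of the $F$ statistic. If $B\ge c$ is observed and $\nu\ge2$, the $p$-value of the $F$-test is therefore at most the right side of (\ref{eq:finite}). The relation $p=\Psi_2(c)$ is equivalent to $1/c=-e(1-p)\log(1-p)$, the calibration which \citet{HO16,HO18} obtain for $g$-priors. The relation $p=\Psi_\infty(c)$ gives the classical bound $c=e^{z^2/2}$ with $p=\Phi(-z)$ \citep{ELS}. Our limit theorems show that these curves also govern priors for which $B$ is not a function of any standard test statistic.

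\paragraph{Sparse selection.}
Suppose that there are $P$ candidate predictors, with arbitrary correlations, and that the prior allows all subsets of size at most $k$, where $1\le k\le P$. Then $M\le(eP/k)^k$ and $\nu\ge n-k$. Theorem~\ref{th:many} applies whenever
\[
k\log(eP/k)=o(n).
\]
For instance, give a true null model prior probability $1/2$. The chance that its posterior probability falls to $0.05$ or less is then asymptotically at most $\Psi_\infty(19)<0.008$, whatever the model weights and the priors on $\theta$.

\section{Discussion}\label{sec:disc}

The spheres from which $r$-priors are built are extremal for misleading evidence. With $\nu\ge2$ fixed and $K\to\infty$, no departure from spherical symmetry and no averaging over submodels makes a false threshold crossing more likely than the worst single radius does. For large families of models, the relevant quantity is $(\log M)/\nu$. The known-variance guarantee is recovered when this ratio tends to zero and $\nu\to\infty$. When the ratio is large, essentially only Markov's inequality remains.

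The results concern comparisons with a base model whose coefficients have a flat prior. They do not cover optional stopping, or the ratio of two evidences which both involve proper coefficient priors. They use the error distribution only through the uniformity of $\omega$ under the null. They therefore remain valid for all spherically symmetric errors without an atom at zero.

We have not determined the exact worst case at finite $K$, where Theorem~\ref{th:finite} assumes symmetry and carries a small extra factor. Nor have we treated $\nu=1$, or found the exact limit when $(\log M)/\nu$ tends to a positive constant.

\begin{thebibliography}{99}

\bibitem[Bayarri et~al.(2012)]{Bayarri}
Bayarri, M.~J., Berger, J.~O., Forte, A., and Garc\'ia-Donato, G. (2012). Criteria for Bayesian model choice with application to variable selection. \emph{Annals of Statistics}, 40:1550--1577.

\bibitem[Berger and Delampady(1987)]{BD}
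Berger, J.~O. and Delampady, M. (1987). Testing precise hypotheses. \emph{Statistical Science}, 2:317--335.

\bibitem[Blier-Wong and Wang(2024)]{BW}
Blier-Wong, C. and Wang, R. (2024). Improved thresholds for e-values. arXiv:2408.11307.

\bibitem[Borell(2003)]{Borell}
Borell, C. (2003). The Ehrhard inequality. \emph{Comptes Rendus Math\'ematique}, 337:663--666.

\bibitem[Byczkowski et~al.(2026)]{BMZ}
Byczkowski, T., Ma{\l}ecki, J., and \.Zak, T. (2026). Ehrhard-type inequalities for radial measures. arXiv:2611.27935.

\bibitem[Cuff(2013)]{Cuff}
Cuff, P. (2013). Distributed channel synthesis. \emph{IEEE Transactions on Information Theory}, 59:7071--7096.

\bibitem[De~Kock and Eggers(2014)]{DKE}
De~Kock, M.~B. and Eggers, H.~C. (2014). Bayesian variable selection with spherically symmetric priors. arXiv:1410.0891.

\bibitem[Edwards et~al.(1963)]{ELS}
Edwards, W., Lindman, H., and Savage, L.~J. (1963). Bayesian statistical inference for psychological research. \emph{Psychological Review}, 70:193--242.

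\bibitem[Ehrhard(1983)]{Ehrhard}
Ehrhard, A. (1983). Sym\'etrisation dans l'espace de Gauss. \emph{Mathematica Scandinavica}, 53:281--301.

\bibitem[Eldan and Lee(2018)]{EL}
Eldan, R. and Lee, J.~R. (2018). Regularization under diffusion and anticoncentration of the information content. \emph{Duke Mathematical Journal}, 167:969--993.

\bibitem[Gozlan et~al.(2017)]{GMRS}
Gozlan, N., Madiman, M., Roberto, C., and Samson, P.-M. (2017). Deviation inequalities for convex functions motivated by the Talagrand conjecture. arXiv:1706.08688.

\bibitem[Held and Ott(2016)]{HO16}
Held, L. and Ott, M. (2016). How the maximal evidence of $P$-values against point null hypotheses depends on sample size. \emph{The American Statistician}, 70:335--341.

\bibitem[Held and Ott(2018)]{HO18}
Held, L. and Ott, M. (2018). On $p$-values and Bayes factors. \emph{Annual Review of Statistics and Its Application}, 5:393--419.

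\bibitem[Lehec(2016)]{Lehec}
Lehec, J. (2016). Regularization in $L_1$ for the Ornstein--Uhlenbeck semigroup. \emph{Annales de la Facult\'e des Sciences de Toulouse}, 25:191--204.

\bibitem[Liang et~al.(2008)]{Liang}
Liang, F., Paulo, R., Molina, G., Clyde, M.~A., and Berger, J.~O. (2008). Mixtures of $g$ priors for Bayesian variable selection. \emph{Journal of the American Statistical Association}, 103:410--423.

\bibitem[P\'erez-Ortiz et~al.(2024)]{Perez}
P\'erez-Ortiz, M.~F., Lardy, T., de~Heide, R., and Gr\"unwald, P.~D. (2024). E-statistics, group invariance and anytime-valid testing. \emph{Annals of Statistics}, 52:1410--1432.

\bibitem[Pr\'ekopa(1973)]{Prekopa}
Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Scientiarum Mathematicarum (Szeged)}, 34:335--343.

\bibitem[Royall(2000)]{Royall}
Royall, R. (2000). On the probability of observing misleading statistical evidence. \emph{Journal of the American Statistical Association}, 95:760--768.

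\bibitem[van Handel(2018)]{vH}
van Handel, R. (2018). The Borell--Ehrhard game. \emph{Probability Theory and Related Fields}, 170:555--585.

\bibitem[Watson(1959)]{Watson}
Watson, G.~N. (1959). A note on gamma functions. \emph{Edinburgh Mathematical Notes}, 42:7--9.

\bibitem[Wyner(1975)]{Wyner}
Wyner, A.~D. (1975). The common information of two dependent random variables. \emph{IEEE Transactions on Information Theory}, 21:163--179.

\bibitem[Zellner(1986)]{Zellner}
Zellner, A. (1986). On assessing prior distributions and Bayesian regression analysis with $g$-prior distributions. In \emph{Bayesian Inference and Decision Techniques}, pages 233--243. North-Holland.

\bibitem[Zellner and Siow(1980)]{ZS}
Zellner, A. and Siow, A. (1980). Posterior odds ratios for selected regression hypotheses. \emph{Trabajos de Estad\'istica y de Investigaci\'on Operativa}, 31:585--603.

\end{thebibliography}
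\end{document}
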